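# Directed Domains over Lattices: A Short Proof of the Normal Form Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seidl, Erhard, Tilscher and Schwarz decide satisfiability and implication for conjunctions of inequalities over a lattice by means of a normal form. We give a short proof of their theorem for arbitrary lattices, bounded or not. All required models come from one construction: use upper bounds on an upward closed set of variables and lower bounds elsewhere. The normal form must be read with one rule that the original proof uses but its definition omits. Without this rule, the statement on implication is false. Adding it amounts to normalizing twice. We also derive exact restriction, least upper bounds and 2-decomposability. All algorithms are polynomial if comparisons and lattice operations have unit cost.

## 1 Introduction

Weakly relational domains keep program analysis affordable by relating only a few variables at a time. They depend on a normal form that makes implicit information explicit, such as the closure of *Octagons* [5]. Among non-numerical domains, Arceri et al. [1] track order relations between variables. Seidl et al. [8] allow constant lower and upper bounds from any partial order as well. Over sets, for instance, their *directed domains* can express

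$$(\{a\}\sqsubseteq x)\wedge(x\sqsubseteq y)\wedge(y\sqsubseteq\{a,b\}).$$

Satisfiability of such conjunctions is NP-complete already for certain finite partial orders [6]. The central positive result of [8], Theorem 4 there, concerns lattices: a *1-normal form* decides both satisfiability and implication in polynomial time. The proof compares two normal forms and distinguishes whether they differ in a lower bound, an upper bound or a variable constraint. It further distinguishes which bounds are present, and so builds seven separating assignments.

Here, we prove this theorem without comparing two formulas. A single lemma shows that the normal form lists the least model, the greatest model and the valid inequalities between variables. It therefore depends only on the meaning of the formula. Missing bounds are dealt with once, in advance.

One correction is unavoidable. The normal form has to contain $x\sqsubseteq y$ whenever the upper bound of $x$ lies below the lower bound of $y$. The proof in [8] relies on this in its case for variable constraints, but the definition does not guarantee it (Example 2). We prove the theorem with this rule included, and show that the result is the printed normal form applied twice.

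The closest earlier work comes from subtyping. Solving consistent inequalities over a lattice by joining lower bounds is classical [9]. Henglein and Rehof [4] decide entailment for consistent atomic constraints over a lattice of base types in linear time, and criterion (6) below should be credited to them. As we recall their argument, it fixes the two variables at their extreme values and shows that the modified system is still consistent. We have not rechecked this against their full text. Our contribution is the proof: Lemma 2 writes the counter-model down, so no modified system has to be analyzed or solved. No earlier result is assumed.

Section 2 fixes the terminology and gives a brief closure-operator proof of the general construction of 2-decomposable domains from [8]. Section 3 proves the main theorem, independently of that construction, and then treats restriction and join. Section 4 concludes.

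## 2 Weakly Relational Domains

We use the definitions of [7, 8]. Let $\mathcal X$ be a finite non-empty set of variables. A *relational domain* is a bounded lattice $\mathcal R$ with monotonic restrictions $r\mapsto r|_Y$, $Y\subseteq\mathcal X$, such that

$$r|_{\mathcal X}=r,\qquad (r|_Y)|_Z=r|_{Y\cap Z},\qquad r|_Z\sqsubseteq r|_Y\ \text{ for } Y\subseteq Z,$$

and $r|_\emptyset$ is $\bot$ for $r=\bot$ and $\top$ otherwise. It also comes with monotonic transformers for assignments and guards, which play no role in decomposability.

Let $p$ range over the *clusters*, i.e., the sets of one or two variables, and put $\overline r=\sqcap_p\, r|_p$. The domain is *2-decomposable* if, for all $r,r_1,r_2$ and $p$,

$$r=\overline r,\tag{1}$$

$$(r_1\sqcup r_2)|_p=r_1|_p\sqcup r_2|_p.\tag{2}$$

Let $\mathcal R_2=\{\overline r\mid r\in\mathcal R\}$. The following is Theorem 1 of [8]. It reduces to the familiar view of abstractions as closure operators [3].

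**Theorem 1.** *If $\mathcal R$ satisfies (2), then:*

1. *Every meet $r=\sqcap_p\, s_p$ with $s_p=s_p|_p$ satisfies $r=\overline r$.*
2. *$\mathcal R_2$ is closed under $\sqcap$.*
3. *The join in $\mathcal R_2$ is $r_1\sqcup_2r_2=\sqcap_p\,(r_1|_p\sqcup r_2|_p)$.*
4. *The least element of $\mathcal R_2$ above $r|_Y$ is $r|_{Y,2}=\sqcap_p\, r|_{p\cap Y}$.*
5. *With these operations, $\mathcal R_2$ is a 2-decomposable relational domain.*

*Proof.* Let $|q|\le2$. Restricting $r\sqsubseteq\overline r\sqsubseteq r|_q$ to $q$ yields

$$\overline r|_q=r|_q.\tag{3}$$

So the monotonic, extensive map $r\mapsto\overline r$ is idempotent, i.e., a closure operator with set of fixpoints $\mathcal R_2$. It fixes each $r|_q$, since $\overline{r|_q}\sqsubseteq(r|_q)|_q$.

Meets of fixpoints of a closure operator are fixpoints, which gives statements 1 and 2. The least fixpoint above an element is its closure. Applied to $r_1\sqcup r_2$, with (2), and to $r|_Y$, this gives statements 3 and 4.

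For statement 5, equation (3) gives $(r|_{Y,2})|_{Z,2}=\sqcap_p\, r|_{p\cap Y\cap Z}=r|_{Y\cap Z,2}$. The other restriction laws and (1) are immediate, and transformers are inherited by composing with the closure. Finally, restrictions to clusters agree in $\mathcal R$ and $\mathcal R_2$, and $(r_1\sqcup_2r_2)|_p=r_1|_p\sqcup r_2|_p$ by (3) and (2). This element is a fixpoint, so it equals $r_1|_p\sqcup_2r_2|_p$. ∎

## 3 Directed Relational Domains

Let $(P,\le)$ be a non-empty lattice. A *constraint* has the form

$$d\sqsubseteq x,\qquad x\sqsubseteq y,\qquad\text{or}\qquad x\sqsubseteq d,$$

with $x,y\in\mathcal X$ and $d\in P$. A *conjunction* is a finite set of constraints, or the unsatisfiable formula $\bot$. Its *models* are the assignments $\mathcal X\to P$ that satisfy it when $\sqsubseteq$ is read as $\le$. The domain $\mathcal D[P]$ consists of the conjunctions up to equivalence, ordered by implication.

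Lattices such as $\mathbb Z$ lack extreme elements. Let $\widehat P$ be $P$ with a least element $-\infty$ added if $P$ has none, and a greatest element $+\infty$ added if $P$ has none. Then $\widehat P$ is a bounded lattice with sublattice $P$. Constants in constraints are still taken from $P$.

**Lemma 1.** *Let $V\subseteq P$ be finite and $\sigma:\mathcal X\to\widehat P$. The values $\pm\infty$ of $\sigma$ can be replaced by elements of $P$ without changing the truth of any constraint whose constants lie in $V$.*

*Proof.* Choose a finite non-empty $F\subseteq P$ containing $V$ and all values of $\sigma$ in $P$. If $P$ has no least element, there is an $e$ with $\bigwedge F\not\le e$. Replace $-\infty$ by $e\wedge\bigwedge F$, which lies strictly below all of $F$. Treat $+\infty$ dually. No comparison changes. ∎

Thus satisfiability and implication are the same over $P$ and over $\widehat P$. From now on, models may take values in $\widehat P$.

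### 3.1 Lattice Domains

Consider a conjunction $\Psi\ne\bot$ with set of constants $V$. Let $\preceq$ be the least preorder on $\mathcal X\cup V$ that contains the constraints of $\Psi$ and the order $\le$ on $V$. Then

$$\text{the models of }\Psi\text{ are the monotonic maps }(\mathcal X\cup V,\preceq)\to\widehat P\text{ that fix }V\text{ pointwise.}\tag{4}$$

Call $\Psi$ *consistent* if $a\preceq b$ implies $a\le b$ for all $a,b\in V$. For $t\in\mathcal X\cup V$, define in $\widehat P$

$$\ell(t)=\bigvee\{a\in V\mid a\preceq t\},\qquad u(t)=\bigwedge\{b\in V\mid t\preceq b\}.$$

The *normal form* $\mathsf{nf}[\Psi]$ is $\bot$ if $\Psi$ is $\bot$ or inconsistent. Otherwise, it consists of

- **(a)** $\ell(x)\sqsubseteq x$ and $x\sqsubseteq u(x)$ for each variable $x$, omitting the bounds $\pm\infty$;
- **(b)** $x\sqsubseteq y$ for distinct variables with $x\preceq y$;
- **(c)** $x\sqsubseteq y$ for distinct variables with $u(x)\le\ell(y)$.

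Items (a) and (b) make up the 1-normal form $\mathsf{nf}_1[\Psi]$ as printed in [8]. Item (c) is the missing rule.

The whole argument rests on the following construction.

**Lemma 2.** *Let $\Psi$ be consistent and let $U\subseteq\mathcal X\cup V$ be upward closed under $\preceq$. Then*

$$\sigma_U(t)=\begin{cases}u(t)&\text{if }t\in U,\\ \ell(t)&\text{otherwise}\end{cases}$$

*is a model of $\Psi$.*

*Proof.* Both $\ell$ and $u$ are monotonic. Moreover $\ell\le u$, because $a\preceq t\preceq b$ implies $a\le b$. For $d\in V$ we have $d\le\ell(d)\le u(d)\le d$, so $\sigma_U$ fixes $V$.

Let $s\preceq t$. If $s\in U$, then $t\in U$ and $\sigma_U(s)=u(s)\le u(t)=\sigma_U(t)$. Otherwise, $\sigma_U(s)=\ell(s)\le\ell(t)\le\sigma_U(t)$. Now apply (4). ∎

**Example 1.** Over $\mathbb Z$, let

$$\Psi=(0\sqsubseteq x)\wedge(3\sqsubseteq y)\wedge(x\sqsubseteq z)\wedge(y\sqsubseteq z)\wedge(z\sqsubseteq5).$$

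On $(x,y,z)$ we have $\ell=(0,3,3)$ and $u=(5,5,5)$. The set $U=\{x,z,5\}$ of elements above $x$ yields the model $(5,3,5)$, which refutes $x\sqsubseteq y$. ∎

We can now prove the main theorem, Theorem 4 of [8].

**Theorem 2.** *For every lattice $P$:*

1. *$\Psi$ is satisfiable iff $\mathsf{nf}[\Psi]\ne\bot$.*
2. *$\Psi_1$ implies $\Psi_2$ iff $\mathsf{nf}[\Psi_1]=\mathsf{nf}[\Psi_1\wedge\Psi_2]$.*

*If comparisons, binary joins and binary meets in $P$ have unit cost, both properties are decidable in polynomial time.*

*Proof.* By (4), an inconsistent conjunction has no model. So let $\Psi$ be consistent. Again by (4), every model $\sigma$ satisfies $\ell\le\sigma\le u$. Lemma 2 with $U=\emptyset$ and $U=\mathcal X\cup V$ shows that

$$\ell\text{ is the least and }u\text{ is the greatest model of }\Psi.\tag{5}$$

This proves statement 1. Next, for variables $x,y$,

$$\Psi\text{ implies }x\sqsubseteq y\quad\text{iff}\quad x\preceq y\ \text{ or }\ u(x)\le\ell(y).\tag{6}$$

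Either condition suffices, by (4) and (5). Conversely, if $x\not\preceq y$, then $U=\{t\mid x\preceq t\}$ yields a model with $\sigma_U(x)=u(x)$ and $\sigma_U(y)=\ell(y)$. If $\Psi$ implies $x\sqsubseteq y$, this forces $u(x)\le\ell(y)$.

By (5) and (6), $\mathsf{nf}[\Psi]$ is implied by $\Psi$ and is determined by the set of models of $\Psi$. It also implies $\Psi$, since each constraint of $\Psi$ is trivial, listed in (b), or implied by a bound in (a). Hence two conjunctions are equivalent iff their normal forms coincide. Statement 2 follows, as $\Psi_1$ implies $\Psi_2$ iff $\Psi_1$ is equivalent to $\Psi_1\wedge\Psi_2$.

Computing a normal form takes one transitive closure on $N=|\mathcal X|+|V|$ elements and $O(N^2)$ comparisons and lattice operations. ∎

Since $\mathsf{nf}_1[\Psi]=\bot$ iff $\mathsf{nf}[\Psi]=\bot$, statement 1 also holds for the printed normal form. Statement 2 does not.

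**Example 2.** Over the subsets of $\{a,b\}$, let

$$\Psi_1=(x\sqsubseteq\{a\})\wedge(x\sqsubseteq\{b\}),\qquad\Psi_2=(x\sqsubseteq y).$$

Then $\Psi_1$ forces $x=\emptyset$ and so implies $\Psi_2$. Yet $x\sqsubseteq y$ occurs in $\mathsf{nf}_1[\Psi_1\wedge\Psi_2]$ and not in $\mathsf{nf}_1[\Psi_1]$. The bound $\emptyset$ only appears after the transitive closure has been taken. ∎

A second pass repairs this, so Theorem 2 can be stated entirely in the terms of [8].

**Proposition 1.** $\mathsf{nf}[\Psi]=\mathsf{nf}_1[\mathsf{nf}_1[\Psi]]$.

*Proof.* Both sides are $\bot$ if $\Psi$ is unsatisfiable. Otherwise, $\Phi=\mathsf{nf}_1[\Psi]$ is equivalent to $\Psi$, so it has the same $\ell$ and $u$ on variables, and the same normal form. If $u(x)\le\ell(y)$, then both values lie in $P$, and $\Phi$ contains $x\sqsubseteq u(x)$ and $\ell(y)\sqsubseteq y$. Thus $x\preceq y$ holds for $\Phi$. Item (c) therefore adds nothing for $\Phi$, and $\mathsf{nf}[\Phi]=\mathsf{nf}_1[\Phi]$. ∎

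### 3.2 Restriction and Join

The restriction $\Psi|_Y$ is meant to quantify existentially over the variables outside $Y$. Let $\Psi|^\sharp_Y$ be obtained by deleting all constraints that mention such a variable, with $\bot|_Y^\sharp=\bot$.

For normal forms $\Psi_1,\Psi_2\ne\bot$ with bounds $\ell_i,u_i$, let $\Psi_1\sqcup^\sharp\Psi_2$ consist of their common variable constraints together with

$$(\ell_1(x)\wedge\ell_2(x))\sqsubseteq x\qquad\text{and}\qquad x\sqsubseteq(u_1(x)\vee u_2(x))$$

for each $x$, again omitting $\pm\infty$. The formula $\bot$ is neutral for $\sqcup^\sharp$. Both operations are those of [8] and are polynomial in the same cost model. We obtain Theorem 5 of [8], which is stated there without proof.

**Theorem 3.** *Let $P$ be a lattice, and let $\Psi,\Psi_1,\Psi_2$ be in normal form $\mathsf{nf}$.*

1. *$\Psi|_Y$ is given by $\Psi|_Y^\sharp$, which is in normal form as a conjunction over the variables $Y$.*
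2. *$\Psi_1\sqcup^\sharp\Psi_2$ is the least upper bound of $\Psi_1$ and $\Psi_2$ in $\mathcal D[P]$.*
3. *$\mathcal D[P]$ is a 2-decomposable relational domain.*

*Proof.* Statements 1 and 2 are trivial if an argument is $\bot$, so we exclude this case for them.

For statement 1, every model of $\Psi$ restricts to a model of $\Psi|^\sharp_Y$. Conversely, let $\tau:Y\to\widehat P$ satisfy $\Psi|^\sharp_Y$. Following the usual extension of monotonic maps into lattices [2], put

$$\sigma(x)=\ell(x)\vee\bigvee\{\tau(y)\mid y\in Y,\ y\preceq x\}.$$

This map is monotonic on variables. It lies between $\ell$ and $u$, because $y\preceq x$ gives $\tau(y)\le u(y)\le u(x)$. So $\sigma$ is a model of $\Psi$. It extends $\tau$, because $\tau$ satisfies the constraints (a) and (b) within $Y$. If $\tau$ takes values in $P$, Lemma 1 provides an extension with values in $P$. Finally, the least model, the greatest model and the valid variable constraints of $\Psi|_Y^\sharp$ over $Y$ are inherited from $\Psi$. By (5) and (6), it is in normal form.

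For statement 2, each $\Psi_i$ implies $\Psi_1\sqcup^\sharp\Psi_2$. Consider any constraint implied by both $\Psi_i$. If it is $d\sqsubseteq x$, then $d\le\ell_1(x)\wedge\ell_2(x)$ by (5), and dually for $x\sqsubseteq d$. If it is $x\sqsubseteq y$ with distinct variables, then it occurs in both $\Psi_i$ by (6). In each case it follows from $\Psi_1\sqcup^\sharp\Psi_2$, which therefore implies every common upper bound.

For statement 3, $\mathcal D[P]$ is now a bounded lattice with conjunction as meet, and existential quantification obeys the restriction laws. Equation (1) holds because the variables of each constraint form a cluster.

In (2), the inequality $\sqsupseteq$ follows from monotonicity. For the converse, put $\Phi=r_1|_p\sqcup r_2|_p$. Let $\Phi'\in\mathcal D[P]$ arise from $\Phi$ by substituting arbitrary elements of $P$ for the variables outside $p$ and evaluating variable-free inequalities. Each $r_i|_p$ implies $\Phi$ and leaves those variables unconstrained, so it implies $\Phi'$. Hence $r_1\sqcup r_2$ implies $\Phi'$. Since $\Phi'$ mentions only variables from $p$, so does $(r_1\sqcup r_2)|_p$ imply $\Phi'$. As the substituted elements were arbitrary, $(r_1\sqcup r_2)|_p$ implies $\Phi$. ∎

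In statement 1, the words "over the variables $Y$" are needed because a normal form over $\mathcal X$ also lists vacuous bounds for the other variables. Statement 2 needs rule (c). For the formulas of Example 2, the least upper bound is $x\sqsubseteq y$, whereas $\mathsf{nf}_1[\Psi_1]\sqcup^\sharp\mathsf{nf}_1[\Psi_2]$ is equivalent to $\top$.

## 4 Conclusion

Over a lattice, the normal form theorem follows from the models $\sigma_U$ alone. The empty set gives the lower bounds, the full set gives the upper bounds, and the set of elements above a variable gives the inequalities implied for it. The argument also identifies the rule needed to make the 1-normal form canonical. With that rule, restriction and join are exact in $\mathcal D[P]$, and the domain is 2-decomposable.

For partial orders that are not lattices, $\ell$ and $u$ need not exist. The approximations of [8] for that case, and its extensions by disjunctions, are not treated here.
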